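# The Price of Orthogonality in the Learnable Transformed Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm (ATNN) sums the nuclear norms of the slices of a tensor after a column-orthogonal transform, which is learned together with the tensor. We ask whether appending a slice can lower the learned ATNN. It can, so in tensor completion a tensor with an invented slice can beat the true one. We determine what this costs for incoherent $n\times n\times n$ tensors of bounded multilinear rank and mode-3 rank $s\ge3$. With $s$ transform columns, the worst-case sample complexity is $\Theta(n^{2-1/(s+1)}\log^{1/(s+1)}n)$, and we find the exact constant in general position. One spare column raises it to $n^2$, up to logarithms. For random tensors of CP rank $s$, one spare column raises the exponent from $3/2$ to exactly $7/4$. All results concern global minimizers of the joint nonconvex problem.

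## 1 Introduction

Spectral images and videos often have low-rank frontal slices after a suitable transform along the third mode. The transformed tensor nuclear norm (TNN) exploits this by summing the nuclear norms of the transformed slices. Its completion theory is well developed when the transform is fixed in advance [3, 4].

Recent models learn the transform. Kong, Lu and Lin [5] minimize the TNN over orthogonal transforms, but their recovery theorem takes the transform as given. The ATNN model of [1] (see also [2]) learns a column-orthogonal matrix (COM) with $r$ columns, where $r$ is any number at least the mode-3 rank $s$.

For bounded rank, [1] states that $O(n^2\log^2n)$ entries suffice, and that known and learned transforms admit the same proof. The reduction uses the assertion that any two COMs of equal size differ by a right rotation (Theorem 2 of its supplement), which is false for $r<n$. It also treats the learned COM as independent of the samples. We know of no published valid guarantee for the joint problem, and no lower bound specific to it.

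Appending a column never lowers the nuclear norm of a matrix. This suggests a question: **can appending a frontal slice lower the learned ATNN?**

The answer is yes. Take $X_0=\sum_{a=1}^3u_a\otimes v_a\otimes w_a$, where $(u_a)$ and $(v_a)$ are orthonormal and the unit vectors $w_a$ have pairwise inner products $-\delta$. No COM aligns with all the $w_a$, and the learned ATNN is $3+3\delta+O(\delta^2)$. Appending the slice $\sqrt\delta\sum_au_av_a^T$ makes the third factors orthogonal, and the value drops to $3+\frac32\delta+O(\delta^2)$.

In completion, a sparsely observed slice can be overwritten in this way. We show that this effect sets the sample complexity in three settings.

1) **Worst case.** We prove a guarantee for every incoherent tensor, with no condition on its best transform or its condition number. An invented slice shows that the guarantee is tight, up to logarithms when $r>s$.

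2) **Nearly orthogonal factors.** With a spare column, an orthogonality defect $\delta$ costs $\Theta(\sqrt\delta\,n^2)$ entries under a sign condition that we call frustration. Every exponent strictly between $3/2$ and $2$ occurs.

3) **Random factors.** The defect $n^{-1/2}$ of independent random vectors already forces $n^{7/4}$ entries.

Table 1: Number of observed entries needed by the learned ATNN.

| Tensors ($s\ge3$) | $r=s$ | $r>s$ |
|---|---|---|
| Worst case | $\Theta(m_s)$, see (3) | between $cn^2$ and $Cn^2\log^2n$ |
| Frustrated, $\delta=n^{-\alpha}$ | $\Theta(\min\{\delta n^2,m_s\})$, $0<\alpha<\frac12$ | $\Theta(\sqrt\delta\,n^2)$, $0<\alpha<1$ |
| Random CP rank $s$ | $n^{3/2}$, up to $\log^{5/2}n$ | $\Theta(n^{7/4})$ |

For comparison, $n^{3/2}\,\mathrm{polylog}\,n$ entries suffice for minimization of the projective tensor norm [6], and for a polynomial-time method when the tensor is well conditioned [7]. Nearly linearly many suffice when the mode-3 subspace is supplied [8]. Our hard examples are well conditioned, so the loss comes from the ATNN objective itself.

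## 2 Notations and Preliminaries

### 2.1 Notations

We identify a tensor with $n\times n$ frontal slices with the matrix $X$ whose columns are the vectorized slices. The $k$-th slice is $X^{(k)}$. The rows of $X$ are the tubes, indexed by $t\in[n]^2$. A fiber is a line of entries parallel to any axis.

For a matrix $L$, we write $L_k$ for its $k$-th row viewed as a column vector, $L_S$ for the submatrix with rows in $S$, and $\operatorname{col}L$ for its column space. The Euclidean norm is $|\cdot|$. The matrix spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise.

### 2.2 Adaptive Transformation

Put $\operatorname{cost}(M)=\sum_a\|M^{(a)}\|_*$. The learned ATNN of width $r$ is

$$N_r(X)=\min\{\operatorname{cost}(M):\ M\in\mathbb R^{n^2\times r},\ MM^T=XX^T\},\tag{1}$$

with $N_r(X)=\infty$ if $\operatorname{rank}X>r$. Suppose $X$ has at least $r$ slices. Then $MM^T=XX^T$ holds exactly when $X=ML^T$ with $L^TL=I_r$. Thus (1) is the ATNN of [1], minimized over the COM.

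## 3 Tensor Completion via ATNN Minimization

### 3.1 Model

Each entry of $X_0\in\mathbb R^{n\times n\times n}$ belongs to the observed set $\Omega$ independently with probability $p$. Put $m=pn^3$. For $s\le r\le n$, the completion model (13) of [1] is

$$\min_X\ N_r(X)\quad\text{s.t.}\quad \mathcal P_\Omega X=\mathcal P_\Omega X_0.\tag{2}$$

The model *succeeds* if $X_0$ is its unique minimizer, and *fails* if $X_0$ is not a minimizer. Success persists when $\Omega$ grows, and failure persists when $\Omega$ shrinks. In proofs we may therefore take $m$ equal to the stated bound.

### 3.2 Incoherence Conditions

**Definition 1.** The tensor $X_0$ is *incoherent* if there are COMs $U,V\in\mathbb R^{n\times R}$ and $W\in\mathbb R^{n\times s}$, all with squared row norms at most $\mu/n$, such that

$$X_0=\Theta W^T,\qquad\operatorname{rank}\Theta=s,$$

and every slice of $\Theta$ has the form $UAV^T$. It is in *general position* if any $s$ rows of $W$, and any $s$ rows $\theta_t$ of $\Theta$, are linearly independent.

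We scale so that $\|X_0\|_F\le2\sqrt s$. Then $|\theta_t|\le2\mu\sqrt s/n$.

**Definition 2.** The tensor $X_0=\sum_{a=1}^su_a\otimes v_a\otimes w_a$ is *$\delta$-orthogonal* if the $u_a,v_a$ are unit vectors and each of the three Gram matrices is entrywise within $\delta$ of $I$. Let $G$ be the Gram matrix of the $w_a$. The tensor is *$\gamma$-frustrated* if, after relabeling, $G_{12}G_{13}G_{23}<0$ and these three entries have modulus at least $\gamma\delta$.

The parameters $R,s,\mu$ and $\epsilon,\kappa,\gamma>0$ are fixed, with $\epsilon<1/2$. Constants $c,C$ depend only on them, and never on $r$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 3.3 Main Results

Define

$$m_s=(s!\log n)^{1/(s+1)}\,n^{2-1/(s+1)}.\tag{3}$$

**Theorem 1 (Recovery of every incoherent tensor).** Let $X_0$ be incoherent.

(a) If $m\ge Cn^2\log^2n$, then w.h.p. model (2) succeeds for all $r\ge s$.

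(b) If $r=s$ and $m\ge Cm_s$, then w.h.p. it succeeds. In general position, $m\ge(1+\epsilon)m_s$ suffices.

**Theorem 2 (An invented slice wins).** Let $X_0$ be incoherent. Suppose that some $b\in\mathbb R^s$ with $n^{-1+\epsilon}\le|b|^2\le1/\epsilon$ satisfies

$$N_r([X_0,\ \Theta b])\le N_r(X_0)-\kappa|b|^2.\tag{4}$$

Then w.h.p. model (2) fails in each of these cases:

(a) $r>s$ and $m\le c|b|n^2$;

(b) $r=s$ and $m\le\min\{c|b|^2n^2,\ (1-\epsilon)m_s\}$.

Moreover, every minimizer $\hat X$ then satisfies $\|\hat X-X_0\|_F\ge c|b|^2$.

**Theorem 3 (Recovery of nearly orthogonal tensors).** Let $X_0$ be incoherent and $\delta$-orthogonal, with $n^{-1+\epsilon}\le\delta\le n^{-\epsilon}$.

(a) If $m\ge C\sqrt\delta\,n^2$, then w.h.p. model (2) succeeds for all $r\ge s$.

(b) If $r=s$ and $m\ge C(\delta n^2+n^{3/2}\log^{5/2}n)$, then w.h.p. it succeeds.

**Remark 1.** If a COM spanning $\operatorname{col}W$ is known and held fixed, the proof of Theorem 1 gives recovery from $Cn^{2-1/s}\log^{2/s}n$ entries. By Corollary 2 below, known and learned transforms therefore differ by a power of $n$.

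The three theorems are proved in the Supplementary Material.

## 4 Examples

### 4.1 The ATNN of a Nearly Orthogonal Tensor

**Proposition 1.** Let $X_0$ be $\delta$-orthogonal with $\delta$ sufficiently small. For every $r\ge s$,

$$N_r(X_0)=\tfrac12\big(s+\|G\|_1\big)+O(\delta^2),\tag{5}$$

where the implied constant depends only on $s$. If $X_0$ is $\gamma$-frustrated and $\delta/\gamma$ is sufficiently small, then (4) holds with $\kappa=1/4$ and $\gamma\delta\le|b|^2\le4\gamma\delta$.

**Proof.** Let $A_u,A_v$ be the square roots of the Gram matrices of $(u_a)$ and $(v_a)$. Their diagonal entries are $1+O(\delta^2)$, and their other entries are $O(\delta)$. Hence, for $x\in\mathbb R^s$,

$$\|x\|_1\ge\Big\|\sum_ax_au_av_a^T\Big\|_*\ge\operatorname{tr}\big(A_u\operatorname{diag}(x)A_v\operatorname{diag}(\operatorname{sgn}x)\big)\ge(1-C\delta^2)\|x\|_1 .$$

Let $\Phi$ have the slices $u_av_a^T$. The matrices admissible in (1) are $M=\Phi A$ with $AA^T=G$. It therefore suffices to minimize $\|A\|_1$ subject to $AA^T=G$. Taking $A=G^{1/2}=I+\frac12(G-I)+O(\delta^2)$, padded with zero columns, gives the upper bound in (5).

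For the lower bound, let $A$ be optimal, so that $\|A\|_1\le s+C\delta$. Each row has $|A_a|^2=G_{aa}$. It follows that $\|A_a\|_1\le1+C\delta$ and

$$\|A_a\|_\infty\ge|A_a|^2/\|A_a\|_1\ge1-C\delta.$$

Thus row $a$ has one entry, in a column $j(a)$, of modulus $\frac12(1+G_{aa})+O(\delta^2)$. Its other entries have total modulus $O(\delta)$. The columns $j(a)$ are distinct, because the off-diagonal entries of $G$ are small. For $a\ne a'$, expanding $G_{aa'}=\langle A_a,A_{a'}\rangle$ gives

$$|G_{aa'}|\le|A_{a,j(a')}|+|A_{a',j(a)}|+C\delta^2.$$

Summing over pairs and adding the $s$ large entries proves (5).

Appending the slice $\Phi\beta$ replaces $G$ by $G+\beta\beta^T$. Choose

$$\beta=\sqrt{\gamma\delta}\,(1,-\operatorname{sgn}G_{12},-\operatorname{sgn}G_{13},0,\dots,0).$$

By frustration, six off-diagonal entries shrink in modulus by $\gamma\delta$, while three diagonal entries grow by $\gamma\delta$. By (5), $N_r$ drops by $\frac32\gamma\delta-O(\delta^2)\ge\gamma\delta$. We may take $\Theta=\Phi G^{1/2}$, so $b=G^{-1/2}\beta$ works. ∎

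Theorems 1–3 and Proposition 1 give the following at once.

**Corollary 1.** Let $X_0$ be incoherent, $\delta$-orthogonal and $\gamma$-frustrated, with $\delta=n^{-\alpha}$ for a fixed $\alpha$.

- If $r>s$ and $0<\alpha<1$, the threshold of model (2) is $\Theta(\sqrt\delta\,n^2)$.
- If $r=s$ and $0<\alpha<1/2$, it is $\Theta(\min\{\delta n^2,m_s\})$.

### 4.2 Worst-Case Tensors

**Corollary 2.** For each $s\ge3$ there are incoherent tensors of CP rank $s$, in general position, for which the following hold w.h.p.

- With $r=s$, model (2) succeeds for $m\ge(1+\epsilon)m_s$ and fails for $m\le(1-\epsilon)m_s$.
- With $r>s$, it fails for $m\le cn^2$.

In both failure regimes, every minimizer has relative error at least $c$.

**Proof.** Fix a small constant $\delta$. Within the span of $s$ discrete cosine vectors, choose orthonormal $(u_a)$ and $(v_a)$, and unit vectors $(w_a)$ with pairwise inner products $-\delta/2$.

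Each determinant required for general position is, up to a nonzero factor, a nonzero polynomial in the factors. For the tubes $(i_a,j_a)$, this is seen by evaluating the minor of $\Phi$ at $u_a=e_{i_a}$, $v_a=e_{j_a}$. An arbitrarily small generic perturbation, followed by normalization, thus gives general position. The resulting tensor is incoherent, $\delta$-orthogonal and $\frac14$-frustrated. Apply Proposition 1 and Theorems 1 and 2. ∎

### 4.3 Random Tensors

**Corollary 3.** Let $X_0=\sum_{a=1}^su_a\otimes v_a\otimes w_a$ with $s\ge3$. Let all factor entries be independent copies of $\xi/\sqrt n$, where $\xi$ is bounded with mean zero and variance one. Put $q_s=1-2^{-\binom{s-1}{2}}$.

- For $r>s$, model (2) succeeds w.h.p. if $m/n^{7/4}\to\infty$. It fails with probability at least $q_s-o(1)$ if $m/n^{7/4}\to0$.
- For $r=s$, it succeeds w.h.p. if $m\ge Cn^{3/2}\log^{5/2}n$. It fails with probability at least $q_s-o(1)$ if $m/n^{3/2}\to0$.

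**Proof.** Absorb the norms of $u_a$ and $v_a$ into $w_a$. The tensor is incoherent w.h.p. By Chebyshev's inequality, it is $(K/\sqrt n)$-orthogonal with probability $1-O(K^{-2})-o(1)$.

The variables $\sqrt n\,G_{aa'}$, $a<a'$, converge jointly to independent standard normals. Exactly $2^{s-1}$ of the $2^{\binom s2}$ sign patterns have no negative triangle, since such a pattern is determined by its first row. So the tensor is also $K^{-2}$-frustrated, with a probability that approaches $q_s$ as first $n$ and then $K$ tend to infinity. Apply Proposition 1 and Theorems 2 and 3 for each fixed $K$. ∎

## 5 Conclusion

A learned orthogonal transform charges a tensor for the non-orthogonality of its third factors. An added slice can reduce this charge, and a spare column makes that slice cheaper to reconcile with the observations. This mechanism accounts for every exponent in Table 1.

**Limitations.** The ranks are fixed, and the results describe global minimizers rather than ADMM iterates. Table 1 has two logarithmic gaps. For $r=s$ and $\delta\ll n^{-1/2}$, our bounds do not meet. Frustration requires a negative inner product, so the lower bounds of Section 4 do not cover nonnegative spectra.

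# Supplementary Material

## A Preliminaries

Let $P_1,P_2,P_3$ project the three modes onto $\operatorname{col}U,\operatorname{col}V,\operatorname{col}W$. For an $n\times n$ matrix $B$, put

$$B^\circ=UU^TBVV^T,\qquad B^\perp=(I-UU^T)B(I-VV^T).$$

Let $\Omega_k\subset[n]^2$ be the observed part of slice $k$, and let $S_t\subset[n]$ be the observed part of tube $t$. Put

$$\lambda=n^{s+2}p^{s+1}/s!=(m/m_s)^{s+1}\log n.$$

**Lemma 1.** We have

$$\|B\|_*\ge\|B^\circ\|_*+\|B^\perp\|_*,\qquad\|B\|_*^2\ge\|B^\circ\|_*^2+\|B-B^\circ\|_F^2.$$

The same holds for rectangular matrices and any pair of orthogonal projections.

**Proof.** The first inequality is the pinching inequality. For the second, note that $\|B\|_*^2-\|B\|_F^2=2\sum_{i<j}\sigma_i(B)\sigma_j(B)$. Now use $\sigma_i(B^\circ)\le\sigma_i(B)$ and $\|B\|_F^2=\|B^\circ\|_F^2+\|B-B^\circ\|_F^2$. ∎

The next lemma combines Carathéodory's argument with the Procrustes description of the Bures distance [12].

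**Lemma 2.** Let $Y,Z$ have the same size and rank at most $r$, with all slices of the form $UAV^T$. Then $N_r(Z)$ is attained with at most $R^4$ nonzero columns, and

$$|N_r(Y)-N_r(Z)|\le R^{5/2}\|Y-Z\|_F.$$

**Proof.** Let $z_a$ be the nonzero columns of an optimal matrix for $Z$. They lie in $\operatorname{col}Z$, which has dimension at most $R^2$. The weights $x\ge0$ with $\sum_ax_az_az_a^T=ZZ^T$ form a polytope whose vertices have at most $R^4$ nonzero coordinates. The cost of the columns $\sqrt{x_a}z_a$ is concave in $x$, so it is minimized at a vertex.

Put $r'=\min\{r,R^4\}$. Take an optimal $M$ for $Z$, and any $M'$ with $M'M'^T=YY^T$, both with $r'$ columns. Write $Z=MA$ and $Y=M'A'$ with $\|A\|,\|A'\|\le1$. Then $\langle Z,Y\rangle\le\|M^TM'\|_*$. After a right orthogonal transformation of $M'$, the last quantity equals $\langle M,M'\rangle$. Hence $\|M-M'\|_F\le\|Z-Y\|_F$, and

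$$\operatorname{cost}(M')\le\operatorname{cost}(M)+\sqrt{r'R}\,\|Z-Y\|_F.$$

Exchanging $Y$ and $Z$ finishes the proof. ∎

For any $X=ML^T$ of width $r$, we have $P_1P_2X=(P_1P_2M)L^T$. The two lemmas therefore give

$$N_r(X_0)+\sum_a\|M^{(a)\perp}\|_*\le\operatorname{cost}(M)+R^{5/2}\|P_1P_2(X-X_0)\|_F.\tag{6}$$

## B The Proof of Theorem 1

**Lemma 3.** Fix $\eta>0$. Let $\Gamma\subset[n]^2$ be Bernoulli with rate $q\ge C_\eta\log^2n/n$. With probability $1-O(n^{-2})$, every $B$ vanishing on $\Gamma$ satisfies

$$\|B^\circ\|_F\le\eta\|B^\perp\|_*,\qquad\|B\|_F\le n\|B^\perp\|_*.$$

Call an $s$-set $S\subset[n]$ a *basis* if $W_S$ is invertible. By incoherence, for $y\ne0$ the vector $Wy$ has at least $n/\mu$ nonzero entries, and $\Theta y$ has at least $n^2/\mu^2$. With $\alpha_1=\mu^{-s}$ and $\alpha_2=\mu^{-2}$, it follows that:

- there are at least $(\alpha_1-o(1))n^s/s!$ bases;
- each proper subspace of $\mathbb R^s$ misses at least $(\alpha_2-o(1))n^2$ of the $\theta_t$.

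In general position we may take $\alpha_1=\alpha_2=1$.

**Lemma 4.** Suppose $\alpha_1\alpha_2\lambda=(1+\epsilon)\log n$. W.h.p., every $X=ML^T$ with $L\in\mathbb R^{n\times s}$ that agrees with $X_0$ on $\Omega$ has $\operatorname{col}L=\operatorname{col}W$.

The idea that vectors observed in $s+1$ coordinates determine a subspace comes from [9]. Lemma 4 is the version for Bernoulli sampling that we need.

### B.1 Proof of the Theorem

Let $X=ML^T$ be feasible with $\operatorname{cost}(M)\le N_r(X_0)$. Put $H=X-X_0$, $\nu=\sum_a\|M^{(a)\perp}\|_*$ and $\eta=R^{-5/2}/2$.

Suppose that every slice of $H$ satisfies the conclusions of Lemma 3. We have $H^{(k)\perp}=\sum_aL_{ka}M^{(a)\perp}$, and $L$ has unit columns. Minkowski's inequality gives

$$\|P_1P_2H\|_F\le\eta\Big(\sum_k\|H^{(k)\perp}\|_*^2\Big)^{1/2}\le\eta\nu.$$

By (6), $\nu\le\nu/2$. So every $H^{(k)\perp}$ is zero, and hence $H=0$.

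For part (a), the supposition follows by applying Lemma 3 to each $\Omega_k$.

For part (b), take $p$ as in Lemma 4. All tubes of $H$ then lie in $\operatorname{col}W$. Consequently every slice of $H$ vanishes on $\Gamma=\{t:S_t\text{ is a basis}\}$. This set is Bernoulli with rate at least $c(np)^s\ge cn^{-s/(s+1)}$, so Lemma 3 applies. ∎

For Remark 1, Lemma 4 is not needed, and $(np)^s\ge C\log^2n/n$ suffices. In that case (6) holds with $\operatorname{cost}(X_0L)$ in place of $N_r(X_0)$, by Lemma 1 and the triangle inequality.

### B.2 Proof of Lemma 3

Put $\mathcal P_TB=B-B^\perp$. We use [10, Theorem 2.6 and Lemmas 3.1–3.2]. Let $\Gamma'$ be Bernoulli with rate $q'\ge C\log n/n$, let $\mathcal F=\mathcal I-\mathcal P_{\Gamma'}/q'$, and fix $Z=\mathcal P_TZ$. Those results state that, with probability $1-O(n^{-3})$,

$$\|\mathcal P_T\mathcal F\mathcal P_T\|\le\tfrac12,\qquad\|\mathcal P_T\mathcal FZ\|_\infty\le\tfrac12\|Z\|_\infty,\qquad\|\mathcal FZ\|\le C\sqrt{n\log n/q'}\,\|Z\|_\infty.$$

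The first estimate, applied to $\Gamma$, gives

$$\tfrac q2\|\mathcal P_TB\|_F^2\le\|\mathcal P_\Gamma\mathcal P_TB\|_F^2=\|\mathcal P_\Gamma B^\perp\|_F^2.$$

This proves the second claim.

For the first claim we use the golfing scheme [11]. Write $\Gamma$ as a union of $j_0=\lceil2\log_2n\rceil$ independent Bernoulli sets of rate $q'\ge q/j_0$, with operators $\mathcal F_j$. For columns $u$ of $U$ and $v$ of $V$, set $Z_0=uv^T$ and $Z_j=\mathcal P_T\mathcal F_jZ_{j-1}$. Since $\mathcal F_jB=B$,

$$\langle Z_{j-1},B\rangle=\langle\mathcal F_jZ_{j-1},B^\perp\rangle+\langle Z_j,B\rangle.$$

We have $\|Z_j\|_\infty\le2^{-j}\mu/n$ and $\|Z_{j_0}\|_F\le n^{-2}$. Summing over $j$ gives

$$|u^TBv|\le\Big(C\sqrt{\log^2n/(nq)}+1/n\Big)\|B^\perp\|_*.$$

There are $R^2$ pairs $(u,v)$, so the claim follows for large $C_\eta$. ∎

### B.3 Proof of Lemma 4

For $|S|=s+1$, say that $L$ *violates* $(t,S)$ if $W_S\theta_t\notin\operatorname{col}L_S$. The *observed pairs* are the $(t,S_t)$ with $|S_t|=s+1$. A matrix $L$ as in the lemma violates none of them. Since $np\to0$, their expected number is $\Lambda\sim n\lambda/(s+1)\asymp n\log n$. Fix a small $\zeta>0$.

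**Step 1: few violations overall.** We claim that w.h.p. every $L$ violating no observed pair violates at most a fraction $\zeta$ of all pairs. We use double sampling [13].

Let $\Omega'$ be an independent copy of $\Omega$. If an exceptional $L$ exists, then with probability at least $1/2$ it violates at least $\zeta\Lambda/2$ observed pairs of $\Omega'$.

Condition on the unordered pairs $\{S_t,S_t'\}$. W.h.p. they contain at most $3\Lambda$ sets of size $s+1$. Which of these are violated is determined by the vanishing of the minors of the matrices $[L_S,W_S\theta_t]$. These are $O(\Lambda)$ polynomials of degree at most $s$ in the $ns$ entries of $L$. By [14], $h$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{hd+v}{v}$ zero patterns. So there are $\exp(O(n\log\log n))$ violation patterns.

Now assign the two sets of each tube to $\Omega$ and $\Omega'$ at random. For a fixed pattern with at least $\zeta\Lambda/2$ violations, all of them land in $\Omega'$ with probability at most $2^{-\zeta\Lambda/2}$. A union bound proves the claim.

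**Step 2: few wrong rows.** Call $S$ *matched* if $\operatorname{col}W_S\subset\operatorname{col}L_S$. For an unmatched $S$, the vectors $\theta$ with $W_S\theta\in\operatorname{col}L_S$ form a proper subspace. So $(t,S)$ is violated for a constant fraction of $t$. By Step 1, at most a fraction $C\zeta$ of the sets $S$ are unmatched.

By averaging, some basis $S_0$ has $S_0\cup\{k\}$ matched for all but $C\zeta n$ indices $k$. For each such matched set $S$, both column spaces have dimension $s$. Hence $L_S=W_SA$ with the same invertible matrix $A=W_{S_0}^{-1}L_{S_0}$. Replace $L$ by $LA^{-1}$. Then $D=\{k:L_k\ne W_k\}$ has size at most $C\zeta n$.

**Step 3: no wrong rows.** For $k\in D$, call $t$ a *witness* for $k$ if $S_t$ consists of $k$ and a basis disjoint from $D$. Since $(t,S_t)$ is not violated, a witness satisfies $\langle L_k-W_k,\theta_t\rangle=0$. So, for every $k\in D$, the vectors $\theta_t$ of its witnesses fail to span $\mathbb R^s$.

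We bound the probability of this event for a fixed $D$. A tube is a witness for a given $k$ with a probability $\rho$ satisfying

$$(\alpha_1-C\zeta-o(1))\lambda\le n^2\rho\le\lambda.$$

No tube is a witness for two indices.

On the event, each $k$ has a set $I_k$ of at most $s-1$ witnesses whose vectors span the same space $F_k$ as those of all its witnesses. Fix disjoint sets $(I_k)$. By independence of the tubes, the probability that they have this property is at most

$$\rho^{\sum_k|I_k|}\prod_{t\notin\bigcup I_k}\big(1-\rho\,\#\{k:\theta_t\notin F_k\}\big)\le\rho^{\sum_k|I_k|}\,e^{-|D|(\alpha_2-o(1))n^2\rho}.$$

Summing over $(I_k)$ gives, for small $\zeta$, at most

$$\big(s\lambda^{s-1}e^{-(\alpha_2-o(1))n^2\rho}\big)^{|D|}\le n^{-(1+\epsilon/2)|D|}.$$

The sum over nonempty $D$ of size at most $C\zeta n$ is $o(1)$. Hence w.h.p. $D$ is empty. ∎

## C The Proof of Theorem 2

We first overwrite one slice, and then repair the observed entries.

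### C.1 Overwriting a Slice

Put $f(\Sigma)=N_r(\Theta\Sigma^{1/2})$. The matrix square root is Lipschitz on $\{\Sigma\succeq I/2\}$, so by Lemma 2 the function $f$ is $C$-Lipschitz there. Assumption (4) reads $f(I+bb^T)\le f(I)-\kappa|b|^2$.

Let $|\tilde b-b|\le\zeta|b|$, where $\zeta\le1/2$ is a small constant. Obtain $\tilde W$ from $W$ by replacing row $k$ with $\tilde b$. Then

$$\|\tilde W^T\tilde W-I-bb^T\|\le\mu/n+3\zeta|b|^2.$$

For small $\zeta$ and large $n$, the tensor $\tilde X=\Theta\tilde W^T$ therefore has rank $s$ and satisfies

$$N_r(\tilde X)\le N_r(X_0)-\kappa|b|^2/2.$$

It remains to find a feasible $X$ with $N_r(X)\le N_r(\tilde X)+\kappa|b|^2/4$. This proves failure, and the bound on $\|\hat X-X_0\|_F$ then follows from (6). In both cases below, w.h.p. $|\Omega_k|\le2pn^2$ for all $k$.

### C.2 Repair with a Spare Column

Take $k=1$ and $\tilde b=b$. Let $F$ equal the slice $\Theta(W_1-b)$ on $\Omega_1$ and zero elsewhere. Then $X=\tilde X+F\otimes e_1$ is feasible, and

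$$\|F\|_*\le\|F\|_1\le Cnp|b|.$$

By Lemma 2, $\tilde X$ has an optimal representation $ML^T$ with $r'=\min\{r,R^4+1\}>s$ columns. Apply to $L$ an orthogonal map of $\mathbb R^n$ that fixes $\operatorname{col}\tilde W$ pointwise. This preserves $ML^T$. Because $r'>s$, we can choose the map so that $e_1\in\operatorname{col}L$.

Then $X$ is represented by $L$ and the slices $M^{(a)}+L_{1a}F$. The cost rises by at most $\sqrt{r'}\|F\|_*\le Cnp|b|$. Since $np=m/n^2\le c|b|$, this proves part (a).

### C.3 Repair at Exact Width

Call $k$ *free* if every tube with $k\in S_t$ has $|S_t|\le s$. A given tube prevents $k$ from being free with probability $x\le p\binom{n-1}{s}p^s\le\lambda/n^2$. It does so for two given indices with probability $y\le p^2(np)^{s-1}=o(n^{-2})$.

Since $\lambda\le(1-\epsilon)\log n$, the expected number of free indices is $n(1-x)^{n^2}\to\infty$. Two indices are both free with probability

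$$(1-2x+y)^{n^2}\le(1+o(1))(1-x)^{2n^2}.$$

By Chebyshev's inequality, a free index $k$ exists w.h.p. We overwrite that slice.

For a tube with $k\in S_t$, the vectors $W_j$, $j\in S_t\setminus\{k\}$, span a proper subspace of $\mathbb R^s$. Let $b_t$ be the component of $\tilde b$ orthogonal to it, and put

$$\Delta_t=\langle W_k-\tilde b,\theta_t\rangle\,b_t/|b_t|^2.$$

Put $\Delta_t=0$ for all other tubes. Then $X=(\Theta+\Delta)\tilde W^T$ agrees with $X_0$ on $\Omega$, and $|\Delta_t|\le C|b|/(n|b_t|)$.

It remains to choose $\tilde b$ so that the $b_t$ are not too small. If $S_t=\{k\}$, then $|b_t|\ge|b|/2$. By Chernoff's bound, w.h.p. each index lies in at most $C(p^2n^3+\log n)$ sets $S_t$ of size at least two.

Choose $\tilde b$ uniformly in its allowed ball. Then $\mathbb P(|b_t|\le z|b|)\le Cz$ for all $z>0$. So all $|b_t|$ exceed $n^{-3}|b|$ with probability $1-O(1/n)$, and

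$$\mathbb E\min\{|b|/|b_t|,\ n^3\}\le C\log n.$$

By Markov's inequality, some choice of $\tilde b$ gives

$$\|\Delta\|_1\le\frac Cn\Big(pn^2+(p^2n^3+\log n)\log n\Big)\le Cnp.$$

Here we used $np\log n\to0$ and $pn^2\ge cn^\epsilon$.

An optimal representation $\tilde X=ML^T$ has $\operatorname{col}L=\operatorname{col}\tilde W$. Therefore $X=(M+\Delta\tilde W^TL)L^T$, and the cost rises by at most $C\|\Delta\|_1\le Cnp$. Since $np\le c|b|^2$, this proves part (b). ∎

## D The Proof of Theorem 3

Let $\|Z\|_\sigma$ be the maximum of $\langle Z,x\otimes y\otimes z\rangle$ over unit vectors. Its dual is the projective norm $\|\cdot\|_\pi$. Following [6], put $P=P_1P_2P_3$ and

$$Q=P_1P_2+P_1P_3+P_2P_3-2P,\qquad Q^\perp=I-Q=P_1^\perp P_2^\perp+(P_1P_2^\perp+P_1^\perp P_2)P_3^\perp,$$

where $P_i^\perp=I-P_i$. These are orthogonal projections. Also put

$$\mathcal E=\mathcal I-\mathcal P_\Omega/p,\qquad\mathcal E_k=\mathcal I-\mathcal P_{\Omega_k}/p,\qquad\chi=\log^{5/2}n/(pn^{3/2}).$$

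For a tensor $H$, write

$$g=\|PH\|_F,\qquad h=\|P_1P_2H\|_F,\qquad\omega=\|Q^\perp H\|_\pi.$$

**Lemma 5.** Let $n^{-1/2}\le np\le n^{-\epsilon/4}$. The following hold w.h.p.

(i) $\|Q\mathcal EQ\|\le n^{-1/5}$.

(ii) For all $k$ and $B$, $\|(\mathcal E_kB)^\circ\|_F\le C\|B\|_*/(np)$. If $B=UU^TB$ or $B=BVV^T$, then also $\|(\mathcal E_kB)^\circ\|_F\le C\|B\|_F/\sqrt{np}$.

(iii) Every $H$ vanishing on $\Omega$ satisfies $\|QH\|_F\le C\omega/(np)$.

(iv) For every such $H$ and every $Z=QZ$, we have $|\langle Z,H\rangle|\le C\chi n^{3/2}\|Z\|_\infty\,\omega$. In particular, $g\le C\chi\omega$.

**Lemma 6.** Let $X_0$ be $\delta$-orthogonal. Let $X=ML^T$ have width $r\ge s$ and $\operatorname{cost}(M)\le N_r(X_0)$. Put $H=X-X_0$ and $K=P_1P_2M$, and order the columns of $M$ by decreasing length. If $\delta,g\le c$, then $h^2\le C(\delta+g)$ and

$$\omega+\sum_{a\le s}\Big(\|M^{(a)\perp}\|_*+\|M^{(a)}-K^{(a)}\|_F^2\Big)\le C(g+h^2).\tag{7}$$

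### D.1 Proof of the Theorem

In both parts, Lemma 5 applies and $\chi$ is as small as we wish. Let $X=ML^T$ be feasible with $\operatorname{cost}(M)\le N_r(X_0)$, and put $H=X-X_0$.

We have $\omega\le3\|X\|_\pi\le3\operatorname{cost}(M)\le C$. So $g\le C\chi\omega$ is small, and Lemma 6 applies. Absorbing $g$ gives

$$g+\omega\le Ch^2,\qquad h^2\le C\delta.\tag{8}$$

By Lemma 5(iii), it suffices to prove that $\omega=0$.

**Part (a).** By (8) and Lemma 5(iii),

$$\omega\le C\sqrt\delta\,h\le C\sqrt\delta\,\omega/(np).$$

Since $np$ is a large multiple of $\sqrt\delta$, this forces $\omega=0$.

**Part (b).** We first show that $L$ has no large row. Put $D_k=H^{(k)\circ}$. Then

$$D_k=(\mathcal E_kH^{(k)})^\circ,\qquad H^{(k)}=D_k+\sum_{a\le s}L_{ka}\big(M^{(a)}-K^{(a)}\big).$$

Lemma 5(i), applied to $D_k\otimes e_k$, gives $\|(\mathcal E_kD_k)^\circ\|_F\le\|D_k\|_F/2$. Split $M^{(a)}-K^{(a)}$ into $M^{(a)\perp}$ and its two mixed blocks. Lemma 5(ii), with (7) and (8), then gives

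$$\|D_k\|_F\le C|L_k|\Big(\frac\delta{np}+\sqrt{\frac\delta{np}}\Big)\le\frac{|L_k|}4.$$

The nonzero singular values of $X_0$ are $1+O(\delta)$, and $\|KL^T-X_0\|_F=h$. So $\sigma_s(K)\ge1/2$, and

$$|L_k|/2\le|KL_k|\le\|X_0^{(k)}\|_F+\|D_k\|_F\le C/\sqrt n+|L_k|/4.$$

Hence $|L_k|$ and $\|D_k\|_F$ are $O(n^{-1/2})$. The tensor $Z=P_1P_2H$ therefore has $\|Z\|_\infty\le Cn^{-3/2}$. Lemma 5(iv) gives $h^2=\langle Z,H\rangle\le C\chi\omega$. Together with (8), this forces $\omega=0$. ∎

### D.2 Proof of Lemma 5

By binomial tail bounds, w.h.p. every fiber has at most $C$ observed entries, and every slice in each direction has at most $2pn^2$. We work on this event.

**Proof of (i).** Each coordinate tensor $e$ has $\|Qe\|_F^2\le3\mu^2/n^2$. So $Q\mathcal EQ$ is a sum of independent centered self-adjoint operators, whose norms and total variance are at most $3\mu^2/(pn^2)\le Cn^{-1/2}$. The matrix Bernstein inequality [15] bounds the failure probability by $2n^3\exp(-cn^{1/10})$.

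**Proof of (ii).** The operator $\mathcal E_k$ is entrywise multiplication by a matrix $E_k$. By the fiber bound, $\|E_k\|\le n+C/p\le C/p$. For columns $u,v$ of $U,V$ and unit vectors $x,y$,

$$|u^T\mathcal E_k(xy^T)v|\le\|u\|_\infty\|v\|_\infty\|E_k\|\le C/(np).$$

The first bound follows from the singular value decomposition of $B$.

If $B=UU^TB$, then $|B_{ij}|\le\sqrt{\mu/n}\,|Be_j|$. The fiber bound gives $\|\mathcal P_{\Omega_k}B\|_F^2\le C\|B\|_F^2/n$. By Cauchy–Schwarz, $\|\mathcal P_{\Omega_k}B\|_1\le C\sqrt{np}\,\|B\|_F$. The second bound follows because $\|Y^\circ\|_F\le(\mu/n)\|Y\|_1$ for every $Y$, and $np\le1$. The case $B=BVV^T$ is symmetric.

**Proof of (iii).** Apply the first bound of (ii) slice by slice, in each of the three directions. This gives $\|Q\mathcal E(x\otimes y\otimes z)\|_F\le C/(np)$ for unit vectors. Hence $\|Q\mathcal EQ^\perp H\|_F\le C\omega/(np)$. Since $H=\mathcal EH$, we have $QH=Q\mathcal EQH+Q\mathcal EQ^\perp H$. Now use (i).

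**Proof of (iv).** Let $Y$ be the indicator tensor of $\Omega$ minus $p$. We first show that w.h.p.

$$\|Y\|_\sigma\le C\log^{5/2}n.\tag{9}$$

Bounds of this type are known [16], and we include a short proof.

Decomposing into level sets shows that every unit vector lies in $C\sqrt{\log n}$ times the convex hull of the vectors $\pm\mathbf 1_A/\sqrt{|A|}$. It thus suffices to bound the sum of $Y$ over every box with side sizes $d_1\le d_2\le d_3$ by $C\sqrt{d_1d_2d_3}\log n$ in modulus.

If $d_3>d_1d_2$, the fiber bound gives $Cd_1d_2$, which suffices. Otherwise, use Bernstein's inequality and a union bound over the at most $(n+1)^{3d_3}$ boxes with largest side $d_3$. This gives $C(d_3\sqrt{pd_1d_2\log n}+d_3\log n)$, which suffices because $pd_3\le1$. This proves (9).

Every $Z=QZ$ is a sum of $O(1)$ rank-one tensors, each with maximum entry at most $C\|Z\|_\infty$. Indeed, $P_1P_2Z=\sum_{u,v}u\otimes v\otimes(u^TZ^{(k)}v)_k$, and the other terms of $Q$ are similar. Entrywise multiplication by a rank-one tensor multiplies $\|\cdot\|_\sigma$ by at most its maximum entry. So (9) gives

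$$\|\mathcal EZ\|_\sigma\le Cp^{-1}\log^{5/2}n\,\|Z\|_\infty.$$

Next, every slice of $\mathcal EZ$ has $\ell_1$ norm at most $3n^2\|Z\|_\infty$. The entries of $UU^T,VV^T,WW^T$ are at most $\mu/n$ in modulus. It follows that $\|Q\mathcal EZ\|_\infty\le C\|Z\|_\infty$.

Put $Z_j=(Q\mathcal E)^jZ$. Using $H=\mathcal EH$ three times,

$$\langle Z,H\rangle=\sum_{j=0}^2\langle\mathcal EZ_j,Q^\perp H\rangle+\langle Z_3,QH\rangle.$$

The sum is at most $C\chi n^{3/2}\|Z\|_\infty\omega$ in modulus. By (i) and (iii), the last term is at most $Cn^{-3/5}n^{3/2}\|Z\|_\infty\omega/(np)$, which is smaller. Finally, $Z=PH$ has $\|Z\|_\infty\le(\mu/n)^{3/2}g$, which gives $g\le C\chi\omega$. ∎

### D.3 Proof of Lemma 6

**Step 1: $X$ is close to $X_0$.** Regard $X$ as an $n^2\times n$ matrix. By Proposition 1, $\|X\|_*\le\operatorname{cost}(M)\le s+C\delta$. The nonzero singular values of $X_0$ are $1+O(\delta)$, so $\|PX\|_*\ge s-C(\delta+g)$. The matrix $PX$ is a two-sided compression of $X$, and $X-PX=H-PH$. The second inequality of Lemma 1 gives

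$$h^2\le\|H\|_F^2\le C(\delta+g).$$

**Step 2: only $s$ columns are large.** Put $x_a=\|M^{(a)}\|_F$ and $\zeta=C\sqrt{\delta+g}$. Step 1 gives

$$x_a\le\|X\|\le1+\zeta,\qquad\sum_ax_a^2\ge s-\zeta,\qquad\sum_ax_a\le s+\zeta.$$

Thus $\sum_ax_a(1+\zeta-x_a)=O(\zeta)$ and $\sum_ax_a=s+O(\zeta)$. The terms $x_a\le1/2$ therefore sum to $O(\zeta)$. The remaining terms are each $1+O(\zeta)$, so there are exactly $s$ of them. Consequently

$$\tau:=\sum_{a>s}\|M^{(a)}\|_*\le s+C\delta-\sum_{a\le s}x_a=O(\zeta).$$

**Step 3: the tilt of the transform matters only to second order.** Let $K',L'$ be the first $s$ columns of $K,L$, and let $l_a$ denote the columns of $L$. We have $\|X_0-K'L'^T\|_F\le h+\tau$ and $\sigma_s(\Theta)\ge1/2$. Hence

$$\eta:=\|(I-L'L'^T)W\|=\|(I-WW^T)L'\|\le2(h+\tau).$$

It follows that $|W^Tl_a|\le\eta$ for $a>s$. The singular values of $W^TL'$ lie in $[1-\eta^2,1]$, so $\|W^TL'-O\|\le\eta^2$ for some orthogonal $O$. Since $X_0+PH=KL^TWW^T$,

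$$\|X_0-K'(WO)^T\|_F\le g+C\eta^2+\eta\tau\le C(g+h^2+\tau^2).$$

The matrix $WO$ is a COM, so Lemma 2 gives

$$\operatorname{cost}(M)\le N_r(X_0)\le\operatorname{cost}(K')+C(g+h^2+\tau^2).$$

By Step 2, $\tau$ is small, so we may absorb $\tau^2$. We obtain

$$\tau+\sum_{a\le s}\big(\|M^{(a)}\|_*-\|K^{(a)}\|_*\big)\le C(g+h^2).$$

The two inequalities of Lemma 1 now bound the sum in (7).

**Step 4: the bound on $\omega$.** We have

$$Q^\perp H=\sum_a\Big(M^{(a)\perp}\otimes l_a+\big(M^{(a)}-K^{(a)}-M^{(a)\perp}\big)\otimes(I-WW^T)l_a\Big).$$

The terms with $a>s$ have total projective norm at most $3\tau$. For $a\le s$, the matrix in the inner parentheses has rank at most $2R$. That term therefore has projective norm at most

$$\|M^{(a)\perp}\|_*+C\eta\|M^{(a)}-K^{(a)}\|_F.$$

By Step 3, all these quantities are $O(g+h^2)$. ∎
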